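\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Sampling Proof of Exact and Stable Recovery for the Difference-of-Convex Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the exact and stable recovery theorem of Yu and Huang for the difference-of-convex Elastic Net (DCEN) under the restricted isometry property (RIP). Following Maurey's empirical method, the recovery error is written as the mean of a random sparse vector, and the theorem is read off from one variance identity. The proof needs no sorting, no block decomposition and no lower bound for the measure $\ell_1-\alpha\ell_2$. It also gives more: $\delta_{3s}$ is replaced by $\delta_1$ in the RIP condition, and the stability constant decreases. The original statement has a variant with an additional decay assumption, indexed by an exponent $p>0$. This variant is proved by a short separate argument when the assumption is placed on the blocks of the error, as in the original proof. An example shows that it fails when the assumption is placed on the signal.
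\end{abstract}

\section{Introduction}

Compressed sensing seeks a sparse signal $\bar{\bm{x}}\in\mathbb{R}^n$ from measurements $\bm{b}\approx\bm{A}\bar{\bm{x}}$, where $\bm{A}\in\mathbb{R}^{m\times n}$ has few rows. Since $\ell_0$ minimization is intractable, one minimizes a surrogate and asks when this returns the signal. The usual answer involves the restricted isometry constant $\delta_k$~\cite{CT}, the least $\delta\ge0$ such that
\begin{equation*}
(1-\delta)\|\bm{v}\|_2^2\le\|\bm{A}\bm{v}\|_2^2\le(1+\delta)\|\bm{v}\|_2^2
\end{equation*}
whenever $\|\bm{v}\|_0\le k$. Cand\`es, Romberg and Tao~\cite{CRT} proved that $\ell_1$ minimization stably recovers $s$-sparse signals if $\delta_{3s}+3\delta_{4s}<2$.

Similar guarantees are known for the nonconvex measures $\ell_1-\ell_2$~\cite{YLHX,YSX,GCN} and $\ell_1-\alpha\ell_2$~\cite{GL}, and for $\ell_1$ with an added quadratic term~\cite{LY}. Yu and Huang~\cite{YH} combined the two modifications in the DCEN measure
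\begin{equation*}
r(\bm{x})=\gamma\bigl(\|\bm{x}\|_1-\alpha\|\bm{x}\|_2\bigr)+(1-\gamma)\|\bm{x}\|_2^2,
\end{equation*}
where $\alpha,\gamma\in(0,1)$. Their constrained model (CDCEN) is the case $\tau=0$ of
\begin{equation}\label{eq:model}
\min_{\bm{x}\in\mathbb{R}^n} r(\bm{x})\quad\text{s.t.}\quad\|\bm{A}\bm{x}-\bm{b}\|_2\le\tau .
\end{equation}
Throughout, $\bar{\bm{x}}$ is feasible for \eqref{eq:model}, has support $\Lambda$ of size $s\ge1$, and satisfies $\|\bar{\bm{x}}\|_2\le R$. For $p\ge0$, put
\begin{gather*}
\mu=\sqrt{s}+\alpha+\frac{2(1-\gamma)R}{\gamma},\qquad
\nu_p=\frac{1}{\sqrt{3s}}\sum_{i=1}^{3s}\Bigl(\frac{3s}{i}\Bigr)^p,\\
a_p=\biggl(\frac{\alpha\sqrt{3s}+(1-\alpha)\nu_p-\alpha}{\mu}\biggr)^2 .
\end{gather*}
Thus $\nu_p\ge\nu_0=\sqrt{3s}$, and $a_p$ is the number $a(s,\gamma,\alpha,p)$ of~\cite{YH}.

Our subject is the main recovery theorem of that paper~\cite[Theorems 6 and 7]{YH}. It asserts that if
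\begin{equation}\label{eq:rip}
\delta_{3s}+a_p\,\delta_{4s}<a_p-1,
\end{equation}
then $\bar{\bm{x}}$ is the only solution of \eqref{eq:model} for $\tau=0$, and that for any $\tau\ge0$ every solution lies within Euclidean distance $C_s\tau$ of $\bar{\bm{x}}$, where
\begin{equation}\label{eq:Cs}
C_s=\frac{2\sqrt{1+a_p}}{\sqrt{a_p(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}}.
\end{equation}
The statement also imports from~\cite[Lemma 3]{YH} the decay assumption
\begin{equation}\label{eq:decay}
|v_i|\ge(3s/i)^p\min_j|v_j|\quad\text{for all } i,
\end{equation}
without naming the vector $\bm{v}$. For $p=0$, every vector satisfies \eqref{eq:decay}, and the theorem is an unconditional RIP guarantee. For $p>0$, the proof in~\cite{YH} applies \eqref{eq:decay} to the sorted blocks of the unknown recovery error.

That proof follows the block method of~\cite{CRT,YLHX}. One sorts the error, cuts it into a head and a sequence of blocks, bounds each block by its predecessor, applies the RIP to every piece, and finally passes from the head back to the whole error. In~\cite{YH}, the comparison of blocks rests on three lemmas about $\ell_1-\alpha\ell_2$ and $r$. The shortest related argument we know, given for $\ell_1-\ell_2$ in~\cite[Proposition 2.1(i)]{HWY} (see also~\cite{YSX}), avoids such lemmas but keeps the blocks. The sharper analyses in~\cite{GCN,GL} rely on a sparse representation lemma adapted to $\ell_1-\ell_2$.

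We replace the block method by a single average. The tool is Maurey's empirical method~\cite{Pisier}, which Rudelson and Zhou~\cite{RZ}, Oliveira~\cite{Oliveira}, and Lecu\'e and Mendelson~\cite{LM} used to extend lower bounds from sparse vectors to cones. The tool is theirs, as is the insight that column norms can replace the upper RIP bound. Our observation is that sampling $3s$ coordinates off the support produces exactly a condition of the form \eqref{eq:rip}. The results are these:
\begin{enumerate}
\item[(i)] The unconditional theorem is obtained from a cone inequality and one variance identity, under a weaker condition than \eqref{eq:rip} and with a smaller constant than \eqref{eq:Cs}.
\item[(ii)] The variant with $p>0$ is proved with the original constants, under the assumption that the original proof uses. Since that assumption is about blocks, this part uses the classical block estimate, but none of the lemmas of~\cite{YH}.
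\item[(iii)] If \eqref{eq:decay} is instead imposed on the signal, the variant is shown to be false in general.
\end{enumerate}

Section~\ref{sec:recovery} contains the sampling proof, Section~\ref{sec:decay} treats the decay assumption, and Section~\ref{sec:conclusion} concludes. No proof below depends on a cited result.

\section{Recovery Properties of CDCEN via Sampling}\label{sec:recovery}

This section proves the unconditional theorem. We write $\bm{h}_T$ for the vector that agrees with $\bm{h}$ on $T$ and vanishes elsewhere, and $\bm{e}_i$ for the $i$th coordinate vector.

\subsection{Two inequalities}

The first lemma is the usual cone inequality. The $\ell_2$ term is handled as in~\cite{YSX,GL}, and the quadratic term as in~\cite{LY,YH}.

\begin{lemma}\label{lem:cone}
If $r(\bar{\bm{x}}+\bm{h})\le r(\bar{\bm{x}})$, then
\begin{equation*}
\|\bm{h}_{\Lambda^c}\|_1\le(\mu-\alpha)\|\bm{h}_\Lambda\|_2+\alpha\|\bm{h}\|_2\le\mu\|\bm{h}\|_2 .
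\end{equation*}
\end{lemma}
\begin{proof}
The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\|\bar{\bm{x}}+\bm{h}\|_1-\|\bar{\bm{x}}\|_1&\ge\|\bm{h}_{\Lambda^c}\|_1-\sqrt{s}\,\|\bm{h}_\Lambda\|_2,\\
\|\bar{\bm{x}}\|_2-\|\bar{\bm{x}}+\bm{h}\|_2&\ge-\|\bm{h}\|_2,\\
\|\bar{\bm{x}}+\bm{h}\|_2^2-\|\bar{\bm{x}}\|_2^2&\ge2\langle\bar{\bm{x}},\bm{h}_\Lambda\rangle\ge-2R\|\bm{h}_\Lambda\|_2 .
\end{align*}
Add these with weights $1$, $\alpha$ and $(1-\gamma)/\gamma$. The left-hand side becomes $(r(\bar{\bm{x}}+\bm{h})-r(\bar{\bm{x}}))/\gamma\le0$, and the claim follows.
\end{proof}

The second lemma extends the lower RIP bound to all vectors.

\begin{lemma}\label{lem:sample}
Let $k\ge1$ be an integer with $\delta_{s+k}<1$. Every $\bm{h}\in\mathbb{R}^n$ satisfies
\begin{equation*}
(1-\delta_{s+k})\|\bm{h}\|_2^2\le\|\bm{A}\bm{h}\|_2^2+\frac{1+\delta_1}{k}\,\|\bm{h}_{\Lambda^c}\|_1^2 .
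\end{equation*}
\end{lemma}
\begin{proof}
Let $M=\|\bm{h}_{\Lambda^c}\|_1$. If $M=0$, then $\bm{h}$ is $s$-sparse and the claim is immediate. Otherwise, let $\bm{y}_1,\dots,\bm{y}_k$ be independent random vectors, each equal to $M\operatorname{sign}(h_i)\bm{e}_i$ with probability $|h_i|/M$ for $i\in\Lambda^c$. Then
\begin{equation*}
\bm{z}=\bm{h}_\Lambda+\frac1k(\bm{y}_1+\dots+\bm{y}_k)
\end{equation*}
is always $(s+k)$-sparse, and $\E\bm{z}=\bm{h}$. The variance $\Var\bm{y}=\E\|\bm{y}\|_2^2-\|\E\bm{y}\|_2^2$ is nonnegative and additive over independent summands, so
\begin{align*}
(1-\delta_{s+k})\|\bm{h}\|_2^2&\le(1-\delta_{s+k})\,\E\|\bm{z}\|_2^2\le\E\|\bm{A}\bm{z}\|_2^2\\
&=\|\bm{A}\bm{h}\|_2^2+\frac1k\Var(\bm{A}\bm{y}_1).
\end{align*}
Since $\bm{y}_1$ is $1$-sparse with norm $M$, we have $\Var(\bm{A}\bm{y}_1)\le\E\|\bm{A}\bm{y}_1\|_2^2\le(1+\delta_1)M^2$.
\end{proof}

\subsection{Exact and stable recovery}

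It remains to substitute the first lemma into the second.

\begin{theorem}\label{thm:main}
Let $0<a\le3s/\mu^2$, and suppose that
\begin{equation}\label{eq:newrip}
\delta_1+a\,\delta_{4s}<a-1 .
\end{equation}
\begin{enumerate}
\item[(a)] If $\tau=0$, then $\bar{\bm{x}}$ is the only solution of \eqref{eq:model}.
\item[(b)] For any $\tau\ge0$, every solution $\bm{x}$ of \eqref{eq:model} satisfies
\begin{equation}\label{eq:newbound}
\|\bm{x}-\bar{\bm{x}}\|_2\le\frac{2\sqrt{a}\;\tau}{\sqrt{a(1-\delta_{4s})-(1+\delta_1)}} .
\end{equation}
\end{enumerate}
In particular, for $p=0$, condition \eqref{eq:rip} implies exact recovery and the error bound $C_s\tau$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:newrip} says that $a(1-\delta_{4s})>1+\delta_1$, so $\delta_{4s}<1$. Take any feasible $\bm{x}$ with $r(\bm{x})\le r(\bar{\bm{x}})$, and let $\bm{h}=\bm{x}-\bar{\bm{x}}$. Then $\|\bm{A}\bm{h}\|_2\le2\tau$. Lemma~\ref{lem:sample} with $k=3s$ and Lemma~\ref{lem:cone} yield
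\begin{align*}
(1-\delta_{4s})\|\bm{h}\|_2^2&\le4\tau^2+\frac{(1+\delta_1)\mu^2}{3s}\|\bm{h}\|_2^2\\
&\le4\tau^2+\frac{1+\delta_1}{a}\|\bm{h}\|_2^2 .
\end{align*}
This is \eqref{eq:newbound}, which proves (b). For $\tau=0$ it forces $\bm{x}=\bar{\bm{x}}$, which proves (a).

For the last assertion, take $a=a_0=(\sqrt{3s}-\alpha)^2/\mu^2$. Since $\delta_1\le\delta_{3s}$, condition \eqref{eq:rip} implies \eqref{eq:newrip}. Since also $\sqrt{P-Q}\ge\sqrt{P}-\sqrt{Q}$ for $P\ge Q\ge0$, the constant in \eqref{eq:newbound} is smaller than $C_s$.
\end{proof}

The only upper bound on $\bm{A}$ used here is the bound on its column norms. The proof is unchanged if $3s$ and $4s$ are replaced by any $k\ge1$ and $s+k$.

\begin{remark}
Lemma~\ref{lem:sample} is a variant of~\cite[Lemma 2.7]{LM}, where the whole vector is sampled. Leaving $s$ coordinates untouched is a device that appears in~\cite[Lemma 2.5]{RZ}, and it matters for the constants. With $4s$ samples, the lemma of~\cite{LM} has the error term $(\delta_1+\delta_{4s})\|\bm{h}\|_1^2/(4s-1)$, and Lemma~\ref{lem:cone} gives $\|\bm{h}\|_1\le(\mu+\sqrt{s})\|\bm{h}\|_2$. As $s\to\infty$ with $\alpha,\gamma,R$ fixed, the resulting condition tends to $\delta_1+2\delta_{4s}<1$. This does not follow from the limit $\delta_{3s}+3\delta_{4s}<2$ of \eqref{eq:rip} with $p=0$, as one sees when all three constants equal $0.4$. The corresponding limit of \eqref{eq:newrip} is $\delta_1+3\delta_{4s}<2$, which does.
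\end{remark}

\section{Recovery under the Decay Assumption}\label{sec:decay}

This section deals with $p>0$, where the larger number $a_p$ is obtained at the price of assumption \eqref{eq:decay}.

\subsection{Decay of the error}

We first spell out the assumption in the form in which the proof of~\cite[Theorem 6]{YH} uses it.

\begin{definition}
Given $\bm{h}\in\mathbb{R}^n$, list $\Lambda^c$ in nonincreasing order of $|h_i|$, and cut the list into consecutive blocks $\Lambda_1,\dots,\Lambda_J$ of length $3s$, except that $\Lambda_J$ may be shorter. We say that $\bm{h}$ has $p$-decay if, for each $j<J$, its entries on $\Lambda_j$, in this order, form a vector of $\mathbb{R}^{3s}$ satisfying \eqref{eq:decay}.
\end{definition}

The next proof is the block estimate of~\cite{CRT}. As in~\cite{YSX,HWY}, the nonconvex term enters only through the cone inequality.

\begin{theorem}\label{thm:decay}
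Let $p\ge0$, and suppose that \eqref{eq:rip} holds. If $\bm{x}$ is feasible for \eqref{eq:model}, $r(\bm{x})\le r(\bar{\bm{x}})$, and $\bm{h}=\bm{x}-\bar{\bm{x}}$ has $p$-decay, then $\|\bm{h}\|_2\le C_s\tau$. In particular, $\bm{x}=\bar{\bm{x}}$ when $\tau=0$.
\end{theorem}
\begin{proof}
Put $u=\|\bm{h}_{\Lambda\cup\Lambda_1}\|_2$ and $\sigma=\sum_{j\ge2}\|\bm{h}_{\Lambda_j}\|_2$. For $j<J$, summing \eqref{eq:decay} over the block $\Lambda_j$ gives
\begin{equation*}
\|\bm{h}_{\Lambda_j}\|_1\ge\nu_p\sqrt{3s}\,\min_{i\in\Lambda_j}|h_i|\ge\nu_p\|\bm{h}_{\Lambda_{j+1}}\|_2 .
\end{equation*}
Hence, by Lemma~\ref{lem:cone} and $\|\bm{h}\|_2\le u+\sigma$,
\begin{equation*}
\nu_p\sigma\le\|\bm{h}_{\Lambda^c}\|_1\le\mu u+\alpha\sigma .
\end{equation*}
From $\nu_p\ge\sqrt{3s}$ we get $\nu_p-\alpha\ge\mu\sqrt{a_p}$, and so $\sigma\le u/\sqrt{a_p}$. Therefore $\|\bm{h}\|_2^2\le u^2+\sigma^2\le(1+1/a_p)u^2$, while
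\begin{align*}
2\tau\ge\|\bm{A}\bm{h}\|_2&\ge\sqrt{1-\delta_{4s}}\,u-\sqrt{1+\delta_{3s}}\,\sigma\\
&\ge\Bigl(\sqrt{1-\delta_{4s}}-\sqrt{(1+\delta_{3s})/a_p}\Bigr)u .
\end{align*}
The last bracket is positive by \eqref{eq:rip}. Eliminating $u$ gives $\|\bm{h}\|_2\le C_s\tau$.
\end{proof}

\subsection{Other readings of the assumption}

The recovery proofs are now complete. The following proposition explains the choice of hypothesis in Theorem~\ref{thm:decay}. Decay of the signal is not enough, and decay throughout the null space requires $m\ge n-1$.

\begin{proposition}
Assumption \eqref{eq:decay} has two limitations.
\begin{enumerate}
\item[(a)] There is an instance with $p>0$ and $\tau=0$ in which \eqref{eq:rip} holds and $\bar{\bm{x}}$ satisfies \eqref{eq:decay}, but $\bar{\bm{x}}$ does not solve \eqref{eq:model}.
\item[(b)] If $p>0$, $\delta_{4s}<1$, and every $\bm{h}\in\ker\bm{A}$ has $p$-decay, then $\dim\ker\bm{A}\le1$.
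\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\alpha=\gamma=1/2$, $s=1$, $R=3$, $p=5$, and
\begin{equation*}
\bar{\bm{x}}=(0,0,0,0,3)^\top,\qquad\bm{w}=(1,1,1,1,-3)^\top .
\end{equation*}
The signal satisfies \eqref{eq:decay} because it has a zero entry. Let the rows of $\bm{A}\in\mathbb{R}^{4\times5}$ be an orthonormal basis of $\bm{w}^\perp$, and let $\bm{b}=\bm{A}\bar{\bm{x}}$. Then $\|\bm{A}\bm{v}\|_2^2=\|\bm{v}\|_2^2-\langle\bm{w},\bm{v}\rangle^2/13$, so $\delta_3=11/13$ and $\delta_4=12/13$. Thus \eqref{eq:rip} reads $a_5>24$. It holds because $\mu=15/2$ and $\nu_5\ge3^5/\sqrt3$ give $a_5\ge(\nu_5/15)^2>87$. However, $\bar{\bm{x}}+\bm{w}=(1,1,1,1,0)^\top$ is feasible, and
\begin{equation*}
r(\bar{\bm{x}}+\bm{w})=7/2<21/4=r(\bar{\bm{x}}).
\end{equation*}

(b) A nonzero $\bm{h}\in\ker\bm{A}$ has more than $4s$ nonzero entries. Hence $J\ge2$, and $\bm{h}$ has no zero on $\Lambda_1$. By \eqref{eq:decay} with $i=3s-1$, the $3s-1$ largest magnitudes on $\Lambda^c$ strictly exceed the others. Their index set $I(\bm{h})$ is therefore locally constant on $\ker\bm{A}\setminus\{\bm{0}\}$. If $\dim\ker\bm{A}\ge2$, this punctured space is connected, so $I(\bm{h})$ is a fixed set $I$. For $i\in I$, the functional $\bm{h}\mapsto h_i$ is then injective on $\ker\bm{A}$, a contradiction.
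\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exact and stable recovery for CDCEN follow from two facts: the error lies in a cone, and every vector of that cone is the mean of a random $4s$-sparse vector of controlled variance. This proves the unconditional theorem of~\cite{YH} with $\delta_1$ in place of $\delta_{3s}$. The variant with $p>0$ holds with its original constants when the blocks of the error decay, and it can fail when only the signal is constrained. The measure $r$ enters the sampling proof only through Lemma~\ref{lem:cone}, so the same proof applies to any penalty with such a cone inequality.

\end{document}
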